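\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage[lined,ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tilted NCAirFL: Linear Speedup and an Order-Optimal Superposition Gain for Non-Coherent Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
NCAirFL trains a model over a fading multiple access channel from received energies alone. Its $\mathcal O(1/\sqrt T)$ guarantee for smooth non-convex losses assumes bounded gradients and shows no linear speedup in the number $m$ of active devices or the number $Q$ of local gradients. This paper proposes \emph{Tilted NCAirFL}, which uses the same uplink bandwidth, average power and square-law receiver. Without bounded gradients, it attains an expected squared gradient norm of $\mathcal O(\sigma_l/\sqrt{mQT}+T^{-2/3})$ for gradient variance $\sigma_l^2$, and of $\mathcal O(1/T)$ for exact gradients. Its encoder also turns energy superposition into a gain of order $\ln m$. A converse for all interactive codes over Rayleigh fading shows that, in high dimension, the number of rounds is optimal up to logarithmic factors at every SNR. In a power-limited regime it is optimal up to a constant, and it can be smaller by a factor of order $\ln m$ than for any digital uplink operating at capacity.
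\end{abstract}

\section{Introduction}
In over-the-air federated learning (AirFL), the wireless channel itself adds up the updates of the devices. Coherent designs need instantaneous channel state information (CSI) to align the signals \cite{zhu}, whereas non-coherent designs place the information in the signal energy \cite{michelusi}. Wen, Michelusi, Simeone and Xing \cite{wen} introduced such a design, NCAirFL, for smooth non-convex losses. Their Theorem~4.1 guarantees $\E\|\nabla f\|^2\le\epsilon^2$ after a number of rounds of order at least $L\Delta G^2/\epsilon^4$. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $G^2$ bounds the second moment of the stochastic gradients.

This guarantee has three limitations: (\emph{i}) the term $L\Delta G^2/\epsilon^4$ remains however many devices and local gradients are used, even at infinite SNR; (\emph{ii}) it needs global bounds on the gradients and on their heterogeneity; and (\emph{iii}) it has no converse, and it does not show whether superposing energies is better than sending bits.

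The subsequent journal version \cite[Prop.~4.1]{wenj} and the paired-energy scheme REED \cite[Thm.~1]{reed} retain the same term. Unbiased energy encoders are compared in \cite{dahl}. Faster rates are known for digital links \cite{marina,dasha,efm}. They rely on compression errors that average out across devices, or on each device knowing what the server decoded from it. Neither property holds for a superposed energy measurement. Existing lower bounds count oracle calls \cite{arjevani,peng} or treat convex problems over channels without fading \cite{jha}.

This paper addresses all three limitations. Each device transmits an \emph{exponential} function of a random projection of its update, after the directions shared by many devices have been damped. This reduces the aggregation error by a factor of order $\ln m$. Combined with nested gradient differences, it gives the convergence bound of Theorem~\ref{thm:up}, whose leading term is optimal even for ideal links. Theorem~\ref{thm:low} is a converse for arbitrary protocols, and Corollary~\ref{cor} identifies a regime in which every term, including the gain $\ln m$, has the right order.

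\section{System Model}
We use the system of \cite{wen}, with the fading conditions made explicit in \cite{wenj}.

\subsection{Learning Protocol}
A server and $n$ devices seek a stationary point of $f=\frac1n\sum_{i=1}^nf_i$ on $\R^d$, starting from $\theta_0$. In each round $t=1,\dots,T$, a fresh uniformly random set $\mathcal I^{(t)}$ of $m=rn$ devices is active. Each active device $i$ evaluates $Q$ stochastic gradients $\hat\nabla f_i$ at points of its choice and then transmits. Inactive devices do neither. The downlink is error-free, and all parties share a random seed.

A \emph{protocol} may choose the queries and signals of a device as arbitrary measurable functions of its own past gradients and of the public history. The public history consists of the seed and of the active sets and received signals so far. The output $\hat\theta$ is a function of the public history.

\subsection{Communication Model}
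On subcarrier $j\in[d]$, the server receives
\begin{equation}
y_j^{(t)}=\sum_{i\in\mathcal I^{(t)}}\sqrt{\kappa_i}\,h_{i,j}^{(t)}x_{i,j}^{(t)}+n_j^{(t)},
\end{equation}
where the noise is i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ and the large-scale gains $\kappa_i$ are known. Nobody observes the fading vectors. They are independent across devices and rounds, with arbitrary dependence across subcarriers, and satisfy
\[
\E h_{i,j}^{(t)}=0,\qquad \E|h_{i,j}^{(t)}|^2=1,\qquad \E|h_{i,j}^{(t)}|^4\le\beta
\]
for some $\beta\ge3$. The fourth moment is not mentioned in \cite{wen}, but a square-law detector has infinite variance without it. In every round we require
\begin{equation}\label{eq:power}
\tfrac1d\,\E\big[\|x_i^{(t)}\|^2\mid i\in\mathcal I^{(t)}\big]\le P_i .
\end{equation}
Write $\SNR=\min_iP_i\kappa_i/\sigma^2$ and $p=\min\{1,m\,\SNR\}$. The symbols $C$ and $c$ denote positive constants that depend only on $\beta$ and may change from line to line.

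\section{Tilted Non-Coherent AirFL}
The scheme takes as input the constants $L,\Delta,\sigma_l,\zeta$ of Assumptions~\ref{a1}--\ref{a3} below and a target $0<\epsilon\le\min\{\zeta,\sqrt{L\Delta}\}$. Set
\begin{equation}\label{eq:par}
M=\max\Big\{1,\min\Big\{m,\frac\zeta\epsilon,pd\Big\}\Big\}^{1/6},\quad
\Gamma=1+\ln M,\quad \omega=\frac1{p\Gamma},\quad
H=\min\Big\{\frac\zeta\epsilon,\sqrt{n\Gamma}\Big\},\quad J=\Big\lceil\frac{M^2}p\Big\rceil .
\end{equation}
We call $\Gamma$ the \emph{superposition gain}. Since $\Gamma\le M\le m$ and $M^3\le H$, we have $1/m\le\omega$ and $J\le2\omega H$.

\subsection{Preprocessing and Decoding}
Suppose that each device $i$ in a set $\mathcal A\subseteq\mathcal I^{(t)}$ holds a vector $X_i\in\R^d$. Let a scale $V>0$ and a positive definite matrix $A$ be public. The seed supplies independent dithers $\gamma_j\sim\mathcal N(0,I_d)$, $\chi_j\sim\mathrm{Bernoulli}(p)$, and uniform signs $\phi_{i,j}$. With $a_i=AX_i/\|X_i\|$, or $a_i=0$ if $X_i=0$, device $i$ transmits
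\begin{equation}\label{eq:enc}
x_{i,j}=\phi_{i,j}\chi_j\sqrt{\frac{\sigma^2g_{i,j}}{|\mathcal A|\kappa_iV}},\qquad
g_{i,j}=\|X_i\|\exp\Big(\ip{\gamma_j}{a_i}-\tfrac12\|a_i\|^2\Big).
\end{equation}
The server computes
\begin{equation}\label{eq:dec}
\hat X=\frac1{pd}\sum_{j=1}^d\chi_jR_jA^{-1}\gamma_j,\qquad R_j=\frac{V|y_j|^2}{\sigma^2}.
\end{equation}
The exponential in \eqref{eq:enc} is the positive random feature of \cite{performer}. The mask $\chi_j$ is the usual peaky signaling for low SNR \cite{verdu}.

\begin{lemma}[Detection error]\label{lem:link}
For fixed inputs, $\hat X$ has mean $\bar X=|\mathcal A|^{-1}\sum_{i\in\mathcal A}X_i$, and
\begin{equation}\label{eq:link}
\E\|\hat X-\bar X\|^2\le\frac{\beta}{|\mathcal A|^2}\sum_{i\in\mathcal A}\|X_i\|^2
+\frac{2\beta(\tr A^{-2}+4)}{pd}\bigg[V^2+\frac1{|\mathcal A|^2}\sum_{i,k\in\mathcal A}\|X_i\|\|X_k\|e^{\ip{a_i}{a_k}}\bigg].
\end{equation}
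\end{lemma}

If the $m$ inputs are orthogonal, the choice $A^2=(\ln m)I$ keeps the bracket bounded and divides the trace by $\ln m$. For correlated inputs the same choice can inflate the bracket by a factor $m$. The following procedure removes the correlations.

\subsection{Aggregation}
Let $u_1,\dots,u_n$ be vectors determined by the past, with $\E\|u_i\|^2\le U^2$ for each $i$ and a constant $U>0$. Suppose that an active device can draw, in one round, an independent unbiased sample of $u_i$ with variance at most $\nu^2$. For an integer $N\ge J$, put
\[
V^2=U^2+\nu^2\min\{1,2/(rN)\}.
\]
The procedure \textsc{Agg} has three phases of $N$ rounds each.
\begin{enumerate}
\item \emph{Silent phase.} Active devices draw samples. In the later phases, the input $X_i$ of device $i$ is the average of these samples. A device that obtained none uses a fresh sample each time.
\item \emph{Solo phase.} In the $l$-th round, one uniformly chosen active device $o_l$ transmits with $A=I$, and the server broadcasts the decoded vector $\hat X_l$. Set $\hat u_i=\frac nN\sum_{l:\,o_l=i}\hat X_l$.
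\item \emph{Superposition phase.} Let $W_l$ be the projection onto the orthogonal complement of $\hat X_1,\dots,\hat X_l$. Draw $l$ uniformly from $\{0,\dots,J-1\}$ and put $W=W_l$. All active devices transmit with $A^2=I+(\Gamma-1)W$. The output $\hat u$ is the average of the $N$ decoded vectors.
\end{enumerate}
The random choice of $l$ follows the idea of correlation rounding \cite{rt}.

\begin{lemma}[Aggregation]\label{lem:agg}
Let $\Phi(x)=x^2/m+\min\{\omega x^2,x\sqrt{\omega/r}\}$. For each $\alpha>0$ there is a deterministic
\[
N\le C\big[J+\omega U^2/\alpha^2+\Phi(\nu/\alpha)\big]
\]
for which \textsc{Agg} satisfies \eqref{eq:power}, the output $\hat u$ has mean $\bar u=\frac1n\sum_iu_i$ given the past, and
\[
\E\|\hat u-\bar u\|^2\le\alpha^2,\qquad \E\|\hat u_i-u_i\|^2\le n\Gamma\alpha^2\quad\text{for all }i.
\]
\end{lemma}
We denote this call by $\textsc{Agg}(u_i;U,\alpha)$. Both lemmas are proved in Appendix~\ref{app:lem}.

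\subsection{Training}
Device $i$ stores a reference vector $c_i$, and the server stores their average $\bar c$. The operation $\textsc{Refresh}(\theta,\alpha)$ calls $\textsc{Agg}(\nabla f_i(\theta)-c_i;20H\alpha,\alpha)$ and returns $\hat g=\bar c+\hat u$. It then sets $c_i\leftarrow\hat g$ if $H=\zeta/\epsilon$, and $c_i\leftarrow c_i+\hat u_i$ otherwise.

Algorithm~\ref{alg} combines these references, which are in the spirit of \cite{diana}, with the normalized steps of \cite{spider} and the nested differences of \cite{snvrg}. For $Q\ge2$, a gradient difference is sampled with $\lfloor Q/2\rfloor$ gradients at each point, so every call can use $\nu^2=6\sigma_l^2/Q$.

\begin{algorithm}[t]
\caption{Tilted NCAirFL}\label{alg}
Set $\delta=\epsilon/9$, $K=\lceil L\Delta/\delta^2\rceil$, $E=\lceil\sqrt H\rceil$, and $c_i=0$ for all $i$\;
Let $l_0\ge0$ be the least integer with $20H2^{l_0}\delta\ge\zeta+\sqrt{2L\Delta}$\;
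Run $\textsc{Refresh}(\theta_0,2^l\delta)$ for $l=l_0,l_0-1,\dots,1$\;
\For{$k=0,\dots,K-1$}{
\uIf{$E^2$ divides $k$}{$\hat g_k\leftarrow\textsc{Refresh}(\theta_k,\delta)$\;}
\uElseIf{$E$ divides $k$}{$\hat g_k\leftarrow\hat g_{k-E}+\textsc{Agg}(\nabla f_i(\theta_k)-\nabla f_i(\theta_{k-E});E\delta,\delta/\sqrt E)$\;}
\Else{$\hat g_k\leftarrow\hat g_{k'}+\textsc{Agg}(\nabla f_i(\theta_k)-\nabla f_i(\theta_{k'});E\delta,\delta)$, where $k'=E\lfloor k/E\rfloor$\;}
Broadcast $\theta_{k+1}=\theta_k-(\delta/L)\hat g_k/\|\hat g_k\|$, with $0/0=0$\;
}
Output $\hat\theta=\theta_k$ for $k$ uniform in $\mathcal K=\{k:\|\hat g_k\|\le\frac2K\sum_l\|\hat g_l\|\}$\;
\end{algorithm}

\section{Convergence Analysis of Tilted NCAirFL}
\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
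Each stochastic gradient uses fresh independent randomness, is unbiased, and has variance at most $\sigma_l^2$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a3}
$\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\zeta$ for all $i$ and $\theta$.
\end{assumption}

The hypotheses of \cite{wen}, where $\sigma_g^2$ bounds the mean-square heterogeneity, imply these with $\zeta=\min\{2G,\sqrt n\sigma_g\}$. Throughout, let $s=\sigma_l/(\epsilon\sqrt Q)$.

\begin{theorem}[Convergence]\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a3} with $Q\ge2$, Algorithm~\ref{alg} satisfies \eqref{eq:power} and achieves $\E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ in at most $C\mathcal T$ rounds, where
\begin{equation}\label{eq:T}
\mathcal T=\frac{L\Delta}{\epsilon^2}\Bigg[\underbrace{\frac{s^2}m}_{\text{SGD error}}
+\underbrace{\min\Big\{\omega s^2,\;s\sqrt{\frac\omega r}\Big\}}_{\text{Detection of noisy updates}}
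+\underbrace{\omega H}_{\text{Heterogeneity}}\Bigg]
+\underbrace{\omega H^2\ln\frac{e\zeta}{H\epsilon}}_{\text{Initialization}} .
\end{equation}
If $\zeta/\epsilon>\sqrt{n\Gamma}$, Assumption~\ref{a3} is needed only at $\theta_0$. For $Q=1$, the same holds with $E=1$ in the algorithm and $\omega H^2$ in place of $\omega H$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

For a fixed system and all sufficiently large $T$, solving \eqref{eq:T} for $\epsilon$ gives
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat\theta)\|^2\le C\Bigg[\sigma_l\sqrt{\frac{L\Delta}{mQT}}
+\bigg(\frac{\sigma_lL\Delta}T\sqrt{\frac\omega{rQ}}\bigg)^{2/3}
+\frac{\omega\sqrt{n\Gamma}\,L\Delta}T\Bigg].
\end{equation}
The first term involves neither the SNR nor the heterogeneity. It is the optimal dimension-free rate for $mQT$ stochastic gradients \cite{arjevani}. With exact gradients, only the $\mathcal O(1/T)$ term remains. The next theorem shows that the channel-dependent terms in \eqref{eq:T} cannot be removed either.

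\begin{theorem}[Converse]\label{thm:low}
Let the fading be i.i.d.\ $\mathcal{CN}(0,1)$, and let $P_i\kappa_i/\sigma^2=\SNR$ for all $i$. Put $H_0=\min\{\zeta/\epsilon,\sqrt n\}$ and $\ell_1=\ln(nQTd(1+\SNR))$. Put $\ell=1$ if $r\ge1/6$, and $\ell=\ln n$ otherwise. Assume, for a large enough absolute constant $C$, that
\begin{equation}\label{eq:cond}
H_0\ge C,\qquad L\Delta\ge C\epsilon^2,\qquad d\ge C\ell_1L\Delta/\epsilon^2 .
\end{equation}
If a $T$-round protocol satisfies \eqref{eq:power} and $\E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ on every instance of Assumptions~\ref{a1}--\ref{a3}, then
\begin{equation}\label{eq:low}
T\ge c\,\frac{L\Delta}{\epsilon^2}\bigg[1+\frac{s^2}m+\min\Big\{\frac{s^2}{b\ell},\frac s{\sqrt{br}}\Big\}+\frac{H_0}b\bigg]+c\,\frac{H_0^2}b ,
\end{equation}
where $b=\min\{m\,\SNR\ln(e+e/\SNR),\ \ell_1^3\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
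\end{IEEEproof}

Since $\omega b\le\max\{\ln(e+e/\SNR),\ell_1^3\}$, the two theorems agree up to logarithmic factors at every SNR. When power is limited, these factors can disappear.

\begin{corollary}[Exact order]\label{cor}
Fix $a\ge2$. Consider the channel of Theorem~\ref{thm:low}, with \eqref{eq:cond} holding for the number of rounds in Theorem~\ref{thm:up}. Suppose that $m,Q\ge2$, that $pd\ge m$, that either $r\ge1/6$ or $\sigma_l=0$, and that
\[
m^{-a}\le m\,\SNR\le a,\qquad m^{1/a}\le\zeta/\epsilon\le\sqrt n .
\]
Put $b_\star=m\,\SNR\ln m$. Up to factors depending only on $a$, the least number of rounds over all protocols is
\begin{equation}\label{eq:exact}
\frac{L\Delta\sigma_l^2}{mQ\epsilon^4}
+\min\Big\{\frac{L\Delta\sigma_l^2}{b_\star Q\epsilon^4},\frac{L\Delta\sigma_l}{\sqrt{b_\star rQ}\,\epsilon^3}\Big\}
+\frac{L\Delta\zeta}{b_\star\epsilon^3}+\frac{\zeta^2}{b_\star\epsilon^2}.
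\end{equation}
\end{corollary}
\begin{IEEEproof}
Here $H=H_0=\zeta/\epsilon$, $\omega=\Theta(1/b_\star)$ and $b=\mathcal O(b_\star)$. Moreover, $\ell=1$ or $s=0$. Substitute these into \eqref{eq:T} and \eqref{eq:low}.
\end{IEEEproof}

\section{Comparison with Benchmarks}
\emph{Earlier non-coherent schemes.} Optimizing the learning rate in \cite[Thm.~4.1]{wen} or \cite[Prop.~4.1]{wenj} shows that these bounds certify accuracy $\epsilon$, for a uniformly chosen iterate, only if $T\ge cL\Delta G^2/(p\epsilon^4)$. Under their hypotheses we may take $\sigma_l\le G$ and $\zeta=2G$, which gives $\mathcal T\le CL\Delta G^2/(p\Gamma\epsilon^4)$. Thus Theorem~\ref{thm:up} is never worse in order, including for $Q=1$. Table~\ref{tab} compares the rates for large $T$.

\begin{table}[h]
\centering
\caption{Guarantees on the expected squared gradient norm, with $L$ and $\Delta$ suppressed}\label{tab}
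\begin{tabular}{llll}
\hline
\textbf{Scheme}&\textbf{Leading term}&\textbf{Exact gradients}&\textbf{Gradient bound}\\\hline
NCAirFL \cite{wen,wenj}&$G/\sqrt T$ or larger&$\mathcal O(1/\sqrt T)$&Required\\
REED \cite{reed}&$G/\sqrt T$ or larger&$\mathcal O(1/\sqrt T)$&Required\\
Tilted NCAirFL&$\sigma_l/\sqrt{mQT}$&$\mathcal O(1/T)$&Not required\\\hline
\end{tabular}
\end{table}

\emph{Digital uplinks.} Proposition~\ref{prop} shows that \eqref{eq:low} also holds when the devices deliver error-free bits at a total rate of $b$ nats per subcarrier and round. The sum capacity of the channel in Theorem~\ref{thm:low} is at most $\ln(1+m\,\SNR)\le m\,\SNR$. Hence, in the setting of Corollary~\ref{cor} with $\sigma_l=0$, every such scheme at or below capacity needs $\Omega(\ln m)$ times as many rounds as Algorithm~\ref{alg}, whatever its compressor and optimizer.

\section{Conclusions}
Energy detection suffices for a linear speedup in both the number of devices and the number of local gradients. In the regime of Corollary~\ref{cor}, superposition multiplies the effective uplink rate by a factor of exact order $\ln m$. Outside that regime, in particular at high SNR, logarithmic gaps remain. The results are order-wise and have not been tested experimentally. The encoder costs $\mathcal O(d^2)$ operations per round and has a high peak power, and reducing both is left open.

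\appendices
\section{Proofs of Lemmas \ref{lem:link} and \ref{lem:agg}}\label{app:lem}
\subsection{Detection Error}
The signs cancel the cross terms, so
\[
\E[R_j\mid h,\gamma_j,\chi_j=1]=V+|\mathcal A|^{-1}\textstyle\sum_i|h_{i,j}|^2g_{i,j}.
\]
Shifting the Gaussian density gives
\begin{align*}
\E[g_{i,j}\gamma_j]&=AX_i,\\
\E\big[g_{i,j}g_{k,j}\|A^{-1}\gamma_j\|^2\big]&=\|X_i\|\|X_k\|e^{\ip{a_i}{a_k}}\big(\tr A^{-2}+\|A^{-1}(a_i+a_k)\|^2\big),
\end{align*}
and the last squared norm is at most $4$. Hence $\E[\hat X\mid h]=|\mathcal A|^{-1}\sum_i\bar h_iX_i$ with $\bar h_i=\frac1d\sum_j|h_{i,j}|^2$. The $\bar h_i$ are independent, with mean one and variance at most $\beta$. This proves unbiasedness and bounds the variance of $\E[\hat X\mid h]$ by the first term of \eqref{eq:link}.

Given $h$, the summands in \eqref{eq:dec} are independent. The expected conditional variance is therefore at most
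\[
\frac1{pd^2}\sum_j\E\big[R_j^2\|A^{-1}\gamma_j\|^2\mid\chi_j=1\big].
\]
Independent centered complex variables satisfy $\E|\sum_iZ_i|^4\le\sum_i\E|Z_i|^4+3\sum_{i\ne k}\E|Z_i|^2\E|Z_k|^2$. With $S_j=|\mathcal A|^{-1}\sum_ig_{i,j}$, this gives $\E[R_j^2\mid\gamma_j,\chi_j=1]\le\beta(V+S_j)^2\le2\beta(V^2+S_j^2)$. The second Gaussian identity now yields the second term of \eqref{eq:link}.\hfill$\blacksquare$

\subsection{Aggregation}
Let $\mathcal F$ contain everything up to the end of the silent phase, and let $\tilde u_i=\E[X_i\mid\mathcal F]$. The number $n_i$ of samples of device $i$ is $\mathrm{Bin}(N,r)$, so $\E[1/\max\{1,n_i\}]\le2\E[1/(1+n_i)]\le2/(rN)$. Given the active sets, the sampling errors are centered and uncorrelated across devices. Writing $\tilde u=\frac1n\sum_i\tilde u_i$, we obtain
\begin{equation}\label{eq:silent}
\E\|X_i\|^2\le V^2,\qquad\E\|\tilde u_i-u_i\|^2\le\frac{2\nu^2}{rN},\qquad\E\|\tilde u-\bar u\|^2\le\frac{2\nu^2}{mN}.
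\end{equation}
Given $\mathcal F$, the inputs are independent across devices and i.i.d.\ across rounds.

\emph{Power.} An active device belongs to $\mathcal A$ with probability $|\mathcal A|/m$, and $\E g_{i,j}=\E\|X_i\|\le V$. Its mean power per subcarrier is thus at most $p\sigma^2/(m\kappa_i)\le P_i$.

\emph{Solo phase.} Lemma~\ref{lem:link} gives
\[
\E\|\hat X_l\|^2\le V^2+\beta V^2+10\beta(1+e)V^2/p\le40\beta V^2/p,
\]
also conditionally on $o_l=i$. Since $o_l$ is uniform on $[n]$, we have $\E[\hat u_i\mid\mathcal F]=\tilde u_i$ and
\begin{equation}\label{eq:solo}
\E\|\hat u_i-u_i\|^2\le\frac{40\beta nV^2}{pN}+\frac{2\nu^2}{rN}\le Cn\Gamma\Big(\frac{\omega V^2}N+\frac{\nu^2}{mN}\Big).
\end{equation}

\emph{Decorrelation.} Given $\mathcal F$, let $X$ and $X'$ be fresh independent inputs of two independent uniform devices. The vectors $W_l\hat X_{l+1}$ are the Gram--Schmidt vectors of $\hat X_1,\hat X_2,\dots$, and so are orthogonal. The inequalities of Bessel and Cauchy--Schwarz give
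\[
\sum_{l<J}|\ip{W_lX}{\hat X_{l+1}}|\le\|X\|\Big(\sum_{l\le J}\|\hat X_l\|^2\Big)^{1/2}.
\]
Given $(\mathcal F,W_l,X)$, the vector $\hat X_{l+1}$ is an unbiased estimate of an input distributed as $X'$. By Jensen's inequality,
\begin{equation}\label{eq:decor}
\E|\ip{WX}{X'}|\le\frac1J\sum_{l<J}\E|\ip{W_lX}{\hat X_{l+1}}|\le V^2\sqrt{\frac{40\beta}{pJ}}\le\frac{\sqrt{40\beta}\,V^2}M .
\end{equation}

\emph{Superposition phase.} For $|z|\le1$, convexity gives $e^{(\Gamma-1)z}\le1+M|z|$. Since $A^2=I+(\Gamma-1)W$,
\[
\|X_i\|\|X_k\|e^{\ip{a_i}{a_k}}\le e\|X_i\|\|X_k\|+eM|\ip{WX_i}{X_k}| .
\]
Two distinct devices are both active with probability at most $r^2$. Separating the terms $i=k$ and using \eqref{eq:decor}, we see that the bracket in \eqref{eq:link} has expectation at most
\[
V^2\big(1+e+eM/m+e\sqrt{40\beta}\big)\le CV^2 .
\]
We also have $\tr A^{-2}+4\le6d/\Gamma$. This is clear if $M=1$. Otherwise $M^3\le pd$, so $\Gamma\le d$ and the kernel of $W$ has dimension at most $M^2/p\le d/M\le d/\Gamma$.

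The detection error of one round is therefore at most $\beta V^2/m+C\omega V^2$. Sampling without replacement adds $\E\|\bar X-\tilde u\|^2\le V^2/m$. Given $(\mathcal F,W)$, the $N$ decoded vectors are independent with mean $\tilde u$. With $1/m\le\omega$ and \eqref{eq:silent}, it follows that $\hat u$ is unbiased and
\begin{equation}\label{eq:sup}
\E\|\hat u-\bar u\|^2\le C\Big(\frac{\omega V^2}N+\frac{\nu^2}{mN}\Big).
\end{equation}
Finally, substitute the definition of $V^2$ into \eqref{eq:solo} and \eqref{eq:sup}. Both error bounds of the lemma follow by taking $N$ to be a large constant times $J+\omega U^2/\alpha^2+\Phi(\nu/\alpha)$, rounded up.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
\emph{Every call is admissible.} Each step changes each $\nabla f_i$ by at most $\delta$, so the difference calls have $\|u_i\|\le E\delta$. After an admissible $\textsc{Refresh}(\theta,\alpha)$ with $\alpha\ge\delta$, Lemma~\ref{lem:agg} bounds $(\E\|\nabla f_i(\theta)-c_i\|^2)^{1/2}$ by $\zeta+\alpha$ if $H=\zeta/\epsilon$, and by $\sqrt{n\Gamma}\,\alpha$ otherwise. Both values are at most $10H\alpha$.

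The next refresh is thus admissible if $\alpha$ is halved. It is also admissible if $\alpha=\delta$ and $E^2\le4H$ steps have been taken. The first refresh is admissible because $\|\nabla f_i(\theta_0)\|\le\zeta+\sqrt{2L\Delta}$. When $H<\zeta/\epsilon$, this is the only use of Assumption~\ref{a3}.

\emph{Accuracy.} The error $e_k=\hat g_k-\nabla f(\theta_k)$ is the sum of the errors of one refresh, fewer than $E$ calls of accuracy $\delta/\sqrt E$, and at most one call of accuracy $\delta$. Each is centered given the past, so $\E\|e_k\|^2\le3\delta^2$. By smoothness,
\[
f(\theta_{k+1})\le f(\theta_k)-\frac\delta L\big(\|\hat g_k\|-\|e_k\|\big)+\frac{\delta^2}{2L}.
\]
Put $\bar e=(\frac1K\sum_k\|e_k\|^2)^{1/2}$. Summing over $k$ gives $\frac1K\sum_k\|\hat g_k\|\le\frac32\delta+\bar e$. Since $|\mathcal K|\ge K/2$, the root mean square of $\|\nabla f(\theta_k)\|$ over $\mathcal K$ is at most $3\delta+(2+\sqrt2)\bar e$. Therefore
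\[
\big(\E\|\nabla f(\hat\theta)\|^2\big)^{1/2}\le\big(3+(2+\sqrt2)\sqrt3\big)\delta<\epsilon .
\]

\emph{Number of rounds.} We use $J\le2\omega H$ and $\Phi(zx)\le\max\{z,z^2\}\Phi(x)$. Up to constants, the three branches of the main loop cost
\[
(1+K/E^2)\big(\omega H^2+\Phi(s)\big),\qquad(K/E)\big(\omega HE+E\Phi(s)\big),\qquad K\big(\omega H+\Phi(s)\big).
\]
The initial refreshes cost $\sum_{l=1}^{l_0}(\omega H^2+2^{-l}\Phi(s))$, where
\[
l_0\le C\Big[\ln\frac{e\zeta}{H\epsilon}+\frac{\sqrt{L\Delta}}{H\epsilon}\Big].
\]
As $E^2\ge H$ and $\epsilon^2\le L\Delta$, the total is at most $C\mathcal T$. If $Q=E=1$, only refreshes occur. They need one gradient per sample and cost $C(\omega H^2+\Phi(s))$ rounds per step.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
We first replace the channel by public messages. We then construct losses that force the devices to solve many mean estimation problems in sequence. Auxiliary notation is local to this appendix, and all constants are absolute.

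\subsection{Reduction to Message Protocols}
In a \emph{message protocol}, the uplink of each round is replaced by a sequence of public messages from a countable alphabet. The public history determines which active device speaks next and when the round ends. Each message is a function of the public history and of the speaker's gradients, and at most $e^d$ messages are sent in total. For a fixed probability mass function $q$, a message $z$ \emph{costs} $\ln(1/q(z))$. The protocol has \emph{rate} $b$ if its expected total cost is at most $bdT$ on every instance. For example, a digital uplink sends bits with $q=1/2$.

\begin{proposition}\label{prop}
Assume \eqref{eq:cond}. If a message protocol of rate $b$ achieves $\|\nabla f(\hat\theta)\|<2\epsilon$ with probability at least $0.7$ on every instance, then \eqref{eq:low} holds with this $b$.
\end{proposition}

By Markov's inequality, the protocol in Theorem~\ref{thm:low} succeeds in this sense with probability at least $3/4$. The theorem thus follows from the proposition and the two simulations below. Fix a round and a subcarrier, and put $e_i=\kappa_i|x_{i,j}|^2/\sigma^2$ and $S=1+\sum_ie_i$. Given the inputs, $|y_j|^2/\sigma^2$ is exponential with mean $S$, and the phase of $y_j$ is independent and uniform. It suffices to generate this exponential variable. All randomness for doing so is taken from the seed.

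\emph{Exact simulation.} We use the photon-counting representation of thermal light \cite{mandel}. Draw a public $\eta\sim\mathrm{Exp}(1)$, and let device $i$ announce $k_i\sim\mathrm{Poisson}(\eta e_i)$. The sum of the counts equals $k$ with probability $(S-1)^k/S^{k+1}$. Then draw a $\mathrm{Gamma}(k+1,1)$ variable. Its density is
\[
\sum_{k\ge0}\frac{(S-1)^k}{S^{k+1}}\frac{z^ke^{-z}}{k!}=\frac1Se^{-z/S},
\]
as required. Let $q$ be geometric on $\{0,1,\dots\}$ with mean $\SNR$. A count $k_i$ costs $\ln(1+\SNR)+k_i\ln(1+1/\SNR)$, and $\E k_i=\E e_i$. By \eqref{eq:power}, the rate is at most $m\,\SNR\ln(e+e/\SNR)$.

\emph{Approximate simulation.} Put $\varepsilon=1/(400Td)$, $\ell_0=\ln(1/\varepsilon)$ and $\bar S=1+100Tdm\,\SNR$. By \eqref{eq:power} and Markov's inequality, $S\le\bar S$ holds throughout the true run with probability at least $0.99$.

In a \emph{race}, device $i$ has an exponential clock of rate $e_i$, and there is a public clock of rate one. The earliest time $\vartheta$ is exponential with rate $S$. Let $\hat\vartheta$ be $\min\{\vartheta,\ell_0\}$ rounded down to a multiple of $\varepsilon/\bar S$. To find it, scan the grid upward, ask each device whether its clock has rung, and stop at the first positive answer. This takes at most $\bar n=m\lceil\ell_0\bar S/\varepsilon\rceil$ answers. With $q(\text{yes})=1/(\bar n+1)$, they cost at most $1+\ln(\bar n+1)\le C\ell_1$.

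Suppose that $S\le\bar S$, so that $(1-2\varepsilon)/S\le\E\hat\vartheta\le1/S$. Take independent races $\hat\vartheta_l$ and a public unit-rate Poisson process $\eta_1<\eta_2<\cdots$. By the marking theorem, $Y=\min_l\eta_l/\hat\vartheta_l$ is exponential with rate $\E\hat\vartheta$. Its law is within $2\varepsilon$ of the target in total variation. For $J'=\lceil6\ell_0^2\rceil$, the minimum is attained beyond index $J'$ with probability at most
\[
\Pr(Y>2S\ell_0)+\sum_{l>J'}\Pr\Big(S\vartheta_l\ge\frac{\eta_l}{2\ell_0}\Big)\le\varepsilon+\sum_{l>J'}\Big(1+\frac1{2\ell_0}\Big)^{-l}\le2\varepsilon .
\]
Hence $J'$ races simulate one channel use within $4\varepsilon$. Coupling the $Td$ uses in turn changes the success probability by at most $0.02$, and the rate is at most $C\ell_1^3$. Both simulations send at most $e^{C\ell_1}\le e^d$ messages.

\subsection{Mean Estimation from a Product Partition}
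For $g\sim\mathcal N(0,I_D)$ and any fixed $u$, Gaussian concentration and a volume bound give
\begin{equation}\label{eq:gauss}
\Pr(\|g\|>2\sqrt D)\le e^{-D/2},\qquad\Pr(\|g-u\|\le\sqrt D/5)\le(e/25)^{D/2}\le e^{-D}.
\end{equation}
The first half of the next proof follows the Fisher information arguments of \cite{barnes,aras}. The second half allows each device to guess using its own data.

\begin{lemma}\label{lem:est}
Let $\mu,g_1,\dots,g_n$ be independent $\mathcal N(0,I_D)$, and let $Y_i=\sqrt{\lambda_i}\mu+g_i$ with $0\le\lambda_i\le\lambda\le1/400$. Let $\Pi$ be the cell containing $(Y_1,\dots,Y_n)$ in a partition into at most $e^B$ product sets. For each $i$, let a list of at most $\Lambda$ vectors be determined by $(\Pi,Y_i)$. The probability that some listed vector is within $\sqrt D/5$ of $\mu$ is at most
\[
4\min\Big\{\frac{\lambda B}D,\sum_i\lambda_i\Big\}+\frac4D+4n\Lambda e^{-D/4}.
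\]
\end{lemma}
\begin{IEEEproof}
Discard null cells. For a cell $\pi=\prod_iA_{\pi,i}$, put $p_{\pi,i}(\mu)=\Pr(Y_i\in A_{\pi,i}\mid\mu)$ and $p_\pi=\prod_ip_{\pi,i}$. Let $\bar g_i=\E[g_i\mid\mu,\Pi]$, so that $\nabla\ln p_\Pi(\mu)=\sum_i\sqrt{\lambda_i}\bar g_i$. The $g_i$ remain independent given $(\mu,\Pi)$. Thus $\E\ip{\bar g_i}{\bar g_k}=\E\ip{g_i}{g_k}=0$ for $i\ne k$.

For the concatenated vectors $g$ and $\bar g$, Jensen's inequality gives
\[
e^{\|\bar g\|^2}\le\E[e^{\ip{\bar g}g}\mid\mu,\Pi]\le e^{\|\bar g\|^2/2}/p_\Pi(\mu).
\]
Hence $\sum_i\E\|\bar g_i\|^2\le2\E\ln(1/p_\Pi(\mu))\le2B$. Also $\E\|\bar g_i\|^2\le D$. The Gaussian logarithmic Sobolev inequality \cite{gross} states that smooth positive functions $\psi$ of $\mu$ satisfy $\E[\psi\ln(\psi/\E\psi)]\le\frac12\E[\|\nabla\psi\|^2/\psi]$. Applying it to each $p_\pi$ and summing gives
\[
I(\mu;\Pi)\le\tfrac12\sum_i\lambda_i\E\|\bar g_i\|^2\le\min\Big\{\lambda B,D\sum_i\lambda_i\Big\}.
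\]

For each $i$, define a reference law in which $\mu$ and $\Pi$ are independent with their true marginals, and $Y_i$ is a standard Gaussian conditioned on $A_{\Pi,i}$. Under this law, list $i$ succeeds with probability at most $\Lambda e^{-D}$, by \eqref{eq:gauss}. With $\bar p_\pi=\Pr(\Pi=\pi)$, the true law of $(\mu,\Pi,Y_i)$ has relative density
\[
\frac{p_\Pi(\mu)}{\bar p_\Pi}\cdot\frac{p_{\Pi,i}(0)}{p_{\Pi,i}(\mu)}\cdot\exp\Big(\sqrt{\lambda_i}\ip\mu{g_i}+\frac{\lambda_i}2\|\mu\|^2\Big).
\]
We bound the true probability that a factor exceeds $e^{D/4}$.
\begin{itemize}
\item The first factor is common to all $i$. Its logarithm has mean $I(\mu;\Pi)$, and the negative part of the logarithm has mean at most one. The probability is at most $4(I(\mu;\Pi)+1)/D$.
\item The second factor has conditional mean $\sum_\pi p_{\pi,i}(0)\prod_{k\ne i}p_{\pi,k}(\mu)=1$. Over all $i$, the probability is at most $ne^{-D/4}$.
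\item The third factor is at most $e^{(4\sqrt\lambda+2\lambda)D}\le e^{D/4}$ if $\|\mu\|,\|g_i\|\le2\sqrt D$. Over all $i$, the probability is at most $(n+1)e^{-D/2}$.
\end{itemize}
Outside these events, some list succeeds with probability at most $n\Lambda e^{3D/4}e^{-D}$. Adding the four bounds proves the lemma.
\end{IEEEproof}

\subsection{The Hard Losses}
Sequentially hidden directions are standard in non-convex lower bounds \cite{arjevani}. Related constructions hide a weak signal in all components \cite{peng} or use disjoint informative regions \cite{zhang}.

Fix a smooth nonincreasing $\varphi$ with $\varphi=1$ on $(-\infty,1]$, $\varphi=0$ on $[2,\infty)$ and $|\varphi'|\le2$. Put $\Psi(t)=\int_t^\infty z\varphi(z)\,dz$. For $K\ge1$ stages, let $d'=\lfloor d/(2K)\rfloor$ and $D=d-Kd'\ge d/2$. Write $\theta=(u,x_1,\dots,x_K)$ with $u\in\R^D$ and $x_k\in\R^{d'}$. Stage $k$ has a unit vector $z_k\in\R^{d'}$ and a vector $v_k\in\R^D$. Define
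\[
\rho_k=\|x_k-z_k\|,\qquad\bar\rho_k=\Big(\sum_{l<k}\rho_l^2\Big)^{1/2},\qquad
\pi_k=\varphi(20\bar\rho_k)\big(1-\varphi(8\rho_k)\big).
\]
The gate $\pi_k$ is supported in $\{\bar\rho_k\le1/10,\ \rho_k\ge1/8\}$, and these closed sets are pairwise disjoint. For $w=(w_1,\dots,w_K)$ and a constant $C_2$, let
\begin{align}
F(\theta;w)={}&\tfrac12\|u\|^2+\sum_k\Big[\tfrac12\big((\|x_k\|-1)^+\big)^2-C_2\Psi(4\rho_k)\Big]\nonumber\\
&-\sum_k\pi_k\Big[\varphi(\|u\|/16)\ip{w_k}u+\varphi(20\|u-v_k\|)\Psi(\rho_k/3)\Big].\label{eq:F}
\end{align}
In stage $k$, a device sees only its hint $w_k$. The location $z_k$ of the next well is revealed once $u$ is close to $v_k$.

\begin{lemma}\label{lem:F}
There is a constant $C_2$ such that, whenever all $\|v_k\|\le3$:
\begin{enumerate}
\item[(a)] $F(\cdot;w)$ is $C(1+\max_k\|w_k\|)$-smooth, and $F(0;v)-\inf F(\cdot;v)\le CK$;
\item[(b)] for each $\theta$, the gradient $\nabla F(\theta;w)$ depends on at most one $w_k$, and is affine and $C$-Lipschitz in it;
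\item[(c)] if $\|\nabla F(\theta;v)\|<1/36$, then $\rho_k\le1/4$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first line of \eqref{eq:F} is separable over blocks, is $C$-smooth, is at least $-2C_2K$, and is nonpositive at the origin. In the second line, at most one term is nonzero near any point. Its value and first two derivatives are bounded by $C(1+\|w_k\|)$, independently of $C_2$ and of the dimension, and it is nonpositive at the origin. Its part that depends on $w_k$ is linear in $w_k$. This proves (a) and (b).

For (c), let $C_1$ bound the gradient of the second line at $w=v$, and set $C_2=2(C_1+1)$. The $x_k$-gradient of the first line has inner product with $x_k-z_k$ at least
\begin{equation}\label{eq:rad}
\big((\|x_k\|-1)^+\big)^2+16C_2\varphi(4\rho_k)\rho_k^2 .
\end{equation}
Let $\varrho^2$ be the sum of $\rho_l^2$ over the indices with $\rho_l\le1/4$. Summing \eqref{eq:rad} over them gives $16C_2\varrho^2\le(C_1+1)\varrho$, so $\varrho\le1/32$. Suppose that $k$ is the first index with $\rho_k>1/4$. Then $\bar\rho_k\le1/32$, so $\pi_k=1$ near $\theta$.

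If $\|u\|\ge16$, the $u$-gradient has norm at least $16-5\|v_k\|\ge1$, which is impossible. For $\|u\|<16$, it equals $u-v_k$ times a scalar that is at least one, since $\varphi'\le0\le\Psi$. Hence $\|u-v_k\|<1/36$, and $\varphi(20\|u-v_k\|)=1$. By \eqref{eq:rad}, the derivative of $F$ in the direction $(x_k-z_k)/\rho_k$ is then at least
\[
\big((\rho_k-2)^+\big)^2/\rho_k+\varphi(\rho_k/3)\rho_k/9 .
\]
This is at least $1/36$ for $1/4<\rho_k\le3$, and at least $1/3$ for $\rho_k>3$, a contradiction.
\end{IEEEproof}

Draw the stages independently. Let $z_k$ be uniform on $\{\pm1/\sqrt{d'}\}^{d'}$, and let
\[
w_{i,k}=\mu_k+hg_{i,k},\qquad v_k=\frac1n\sum_iw_{i,k},\qquad\mu_k,g_{i,k}\ \text{i.i.d.}\ \mathcal N(0,I_D/D).
\]
Device $i$ has the loss $F(\cdot;w_i)$, so the average loss is $F(\cdot;v)$. A query returns $\nabla F(\theta;w_i+\xi)$, with fresh independent $\xi_k\sim\mathcal N(0,\varsigma^2I_D/D)$. We use two families, with a small constant $c_0\le1/20$:
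\[
\text{heterogeneous: }\varsigma=0,\ 20\le h\le c_0H_0;\qquad\text{noisy: }h=0,\ \varsigma=c_0\sigma_l/\epsilon .
\]
By \eqref{eq:gauss} and \eqref{eq:cond}, with probability at least $0.99$ we have, for all $i$ and $k$,
\begin{equation}\label{eq:good}
\|\mu_k\|\le2,\qquad\|w_{i,k}-\mu_k\|\le2h,\qquad\|v_k-\mu_k\|\le2h/\sqrt n\le1/10 .
\end{equation}
Take $\theta_0=0$ and rescale the losses, and the oracle accordingly, by
\[
f_i(\theta)=\frac{(72\epsilon)^2}{L'}F\Big(\frac{L'\theta}{72\epsilon};w_i\Big),\qquad
L'=\frac L{C(1+h)},\qquad K=\Big\lfloor\frac{cL\Delta}{(1+h)\epsilon^2}\Big\rfloor .
\]
If $K\ge1$ and \eqref{eq:good} holds, Lemma~\ref{lem:F} shows that Assumptions~\ref{a1}--\ref{a3} are satisfied. It also shows that $\|\nabla f\|<2\epsilon$ forces $\rho_K\le1/4$. We work in the coordinates of $F$ from now on.

\subsection{Proof of Proposition \ref{prop}}
\emph{A quick stage.} Regard the output as a query of device $1$ in round $T+1$. A query \emph{opens} stage $k$ if $\|u-v_k\|\le1/10$ or $\rho_k\le1/2$. Let $t_0=1$, and let $t_k$ be the first round in which a query opens some stage $l\ge k$. Put
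\[
N=\lfloor4T/K\rfloor+1,\qquad B_0=400bdT/K .
\]
Call stage $k$ \emph{quick} if $t_k$ is finite, $t_k-t_{k-1}\le N-1$, and the messages of rounds $t_{k-1},\dots,t_k-1$ cost at most $B_0$.

With probability at least $0.99(0.7-0.01)>2/3$, we have $t_K\le T+1$ and the total cost is at most $100bdT$. On this event at least half of the stages are quick. We can therefore fix a $k$ that is quick with probability at least $1/3$.

\emph{A surrogate run.} Modify \eqref{eq:F} as follows. Delete the wells $\Psi(4\rho_l)$ for $l\ge k$ and the gated terms for $l>k$. Replace the $k$-th gated term by $\varphi(20\bar\rho_k)\varphi(\|u\|/16)\ip{w_k}u$. The result agrees with $F$ on the open set of points that open no stage $l\ge k$. Run the protocol on it with the same randomness. The two runs agree before round $t_k$, and in that round they share a query that opens some stage $l\ge k$.

The surrogate run is independent of $z_k$ and of all later stages. For fixed $x$, the event $\|x-z_l\|\le1/2$ implies $x\neq0$ and $\ip{z_l}x\ge\frac{\sqrt3}2\|x\|$. By Hoeffding's inequality, it has probability at most $e^{-3d'/8}$. As in \eqref{eq:gauss}, a fixed $u$ is within $1/10$ of $v_l$ with probability at most $e^{-D}$. By a union bound, \eqref{eq:cond} and \eqref{eq:good}, outside an event of probability $0.02$ the shared query therefore satisfies
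\begin{equation}\label{eq:hit}
\|u-\mu_k\|\le1/5 .
\end{equation}

Let $\tilde t$ be the first round in which the surrogate run opens stage $k-1$, with $\tilde t=1$ if $k=1$. Then $t_{k-1}=\min\{\tilde t,t_k\}$. Let $Z$ consist of the seed, the active sets, and the parameters and oracle noises of the stages before $k$. For $k>1$, a query that does not open stage $k-1$ has $\bar\rho_k>1/2$, so its answer does not involve stage $k$. Thus $\tilde t$ and the run before round $\tilde t$ are determined by $Z$.

Condition on $Z$ and consider the window of rounds $\tilde t,\dots,\tilde t+N-1$, which is empty if $\tilde t=\infty$. In the heterogeneous family, the only remaining input of device $i$ is $w_{i,k}$. After scaling, this is the variable $Y_i$ of Lemma~\ref{lem:est}, with $\mu=\sqrt D\mu_k$ and $\lambda_i=1/h^2$.

In the noisy family, a device that is active $n_i$ times in the window has $Qn_i$ Gaussian samples of $\mu_k$. Condition also on their deviations from the sample mean, which are independent of $\mu_k$ and of the sample means. The remaining input is again a variable $Y_i$, now with $\lambda_i=Qn_i/\varsigma^2=n_i/(c_0s)^2$.

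\emph{The product partition.} Let $\Pi$ record the messages of the first $N-1$ rounds of the window, stopping just before a message that would raise their cost above $B_0$. Each recorded message, and the stopping condition, constrains the input of a single device. The cells of $\Pi$ are therefore product sets. At most $e^{B_0}$ sequences of any given length have cost at most $B_0$, so we may take $B=B_0+2d$. If $N=1$, we may take $B=0$.

Let list $i$ contain the vectors $\sqrt Du$ for the surrogate queries of device $i$ in all rounds $t\le\tilde t+N-1$ such that the messages of rounds $\tilde t,\dots,t-1$ are fully recorded. It has at most $QT+1$ entries and is determined by $(\Pi,Y_i)$. If stage $k$ is quick, the shared query is listed. By \eqref{eq:hit}, some list succeeds with probability at least $1/3-0.02$.

Let $\lambda$ be a deterministic bound on $\max_i\lambda_i$ that holds with probability at least $0.99$. Let $\Sigma$ be a deterministic bound on $\sum_i\lambda_i$ that always holds. By \eqref{eq:cond}, the last two terms in Lemma~\ref{lem:est} total at most $0.01$. That lemma therefore forces
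\begin{equation}\label{eq:key}
\lambda(1+bT/K)\ge c,\qquad\Sigma\ge c,\qquad\text{and}\quad N\ge2\ \text{ if }\lambda\le1/400 .
\end{equation}
The first inequality is trivial for $\lambda>1/400$. For the second, apply the lemma with $\lambda=\Sigma$ when $\Sigma\le1/400$.

\emph{Collecting the terms.} Put $\tau=T\epsilon^2/(L\Delta)$.
\begin{enumerate}
\item Use first the simpler losses $\frac12\|u\|^2-\ip{w_{i,1}}u$ with exact gradients, $D=d$ and $h=c_0H_0$, scaled as above with $L'=L$. They are admissible on \eqref{eq:good}, and a successful output is within $1/5$ of $\mu_1$. Apply Lemma~\ref{lem:est} to the whole transcript, truncated as above at cost $100bdT$. This gives $(1+bT)/h^2\ge c$. Since $H_0$ is large, $T\ge cH_0^2/b$.
\item In the heterogeneous family with $h=c_0H_0$, \eqref{eq:key} gives $bT/K\ge cH_0^2$, and hence $\tau\ge cH_0/b$. If this family has $K=0$, then $L\Delta/\epsilon^2\le CH_0$, and the same bound follows from item 1.
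\item In the heterogeneous family with $h=20$, \eqref{eq:key} gives $N\ge2$, and hence $\tau\ge c$.
\item If $\sigma_l>0$, use the noisy family. Here $N\le C\tau$ by item 3, and we may take $\Sigma=mN/(c_0s)^2$. Thus $\tau\ge cs^2/m$.
\item In the same family, $\tilde t$ is a stopping time, so each $n_i$ is dominated by $1+\mathrm{Bin}(N,r)$. The Chernoff bound $\Pr(\mathrm{Bin}(N,r)\ge z)\le2^{-z}$ for $z\ge6rN$ gives $\max_in_i\le1+6rN+\log_2(100n)$ with probability at least $0.99$. If $r\ge1/6$, then simply $n_i\le N\le6rN$. So we may take $\lambda=C(r\tau+\ell)/s^2$. Since $b\tau\ge c$ by item 2, \eqref{eq:key} gives $(r\tau+\ell)b\tau\ge cs^2$. Hence $\tau\ge c\min\{s^2/(b\ell),s/\sqrt{br}\}$.
\end{enumerate}
Averaging these five bounds gives \eqref{eq:low}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, 2020.
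\bibitem{michelusi} N. Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol. 72, 2024.
\bibitem{wen} H. Wen, N. Michelusi, O. Simeone, and H. Xing, ``NCAirFL: CSI-free over-the-air federated learning based on non-coherent detection,'' in \emph{Proc. IEEE ICC}, 2025, arXiv:2411.13000.
\bibitem{wenj} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{reed} H. Chen and Z. Bozorgasl, ``Resource-element energy difference for noncoherent over-the-air federated learning,'' arXiv:2605.07263, 2026.
\bibitem{dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li, and P. Richt\'arik, ``MARINA: Faster non-convex distributed learning with compression,'' in \emph{Proc. ICML}, 2021.
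\bibitem{dasha} A. Tyurin and P. Richt\'arik, ``A computation and communication efficient method for distributed nonconvex problems in the partial participation setting,'' arXiv:2205.15580, 2022.
\bibitem{efm} I. Fatkhullin, A. Tyurin, and P. Richt\'arik, ``Momentum provably improves error feedback!'' arXiv:2305.15155, 2023.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{jha} S. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{performer} K. Choromanski \emph{et al.}, ``Rethinking attention with Performers,'' in \emph{Proc. ICLR}, 2021.
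\bibitem{verdu} S. Verd\'u, ``Spectral efficiency in the wideband regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{mandel} L. Mandel, ``Fluctuations of photon beams: The distribution of the photo-electrons,'' \emph{Proc. Phys. Soc.}, vol. 74, 1959.
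\bibitem{barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{aras} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.
\bibitem{zhang} H. Zhang \emph{et al.}, ``Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls,'' arXiv:2610.00275, 2026.
\end{thebibliography}
\end{document}
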